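# An Exact Weak Coupling Threshold for Per-Slot Power Control with Linear Power Prices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Queue-aware control of an interference network based on per-flow fluid value functions leads, in every slot, to a non-concave problem: maximize a queue-weighted sum rate minus a linear power cost. Its solution by message passing has been justified by letting the coupling vanish at a fixed queue state. In this paper, we determine how weak the coupling has to be. We consider single-antenna pairs that treat interference as noise and have no peak power constraint. Let $L$ bound the normalized row and column sums of the cross gains, and let $S$ bound the SNR that a pair would choose in isolation. If $2L^2(S+2)<1$, then for any number of pairs the only stationary point is the global optimum. The undamped pricing algorithm reaches it from every initial point, at a geometric rate independent of the number of pairs. For every fixed $(L,S)$ with $2L^2(S+2)>1$, the algorithm can stop at a suboptimal point with two pairs, and approximating the optimal value within a certain constant error per pair is NP-hard. For a symmetric, lightly loaded network, this worst-case threshold corresponds to a backlog of order $L^{-2}\log(1/L)$.

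## I. Introduction

Delay-aware control of a wireless network is usually carried out in two steps. An approximate value function converts the queue lengths into weights, and a network utility maximization (NUM) problem converts the weights into transmit powers. Zhang, Cui, Lau and Liu [1] developed both steps for weakly coupled systems. In their $K$-pair interference network, the weights are derivatives of *per-flow fluid value functions*, power is charged at a linear price, and the NUM problem is handled by exchanging interference prices. They observe that this problem becomes concave when the coupling vanishes, so that message passing is asymptotically optimal [1, Corollary 3].

In a given network, however, the coupling is fixed and the queues vary. Long queues produce large weights, high powers and strong interference. We therefore ask: *how long can the queues become before weak coupling stops making the NUM problem tractable?*

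Three lines of work bear on this question. The first concerns pricing algorithms. The analysis of Huang, Berry and Honig [2] covers utilities such as $\log\mathrm{SINR}$, but not the rate $\log(1+\mathrm{SINR})$. For the rate, convergence has been obtained with sequential updates [3], or with step sizes or proximal terms [4]. Recent work places pricing and several other methods in one family of surrogate algorithms [5]. Such methods aim at stationary points.

The second line reformulates power-constrained sum rate maximization as a convex problem under conditions on matrices built from the gains [6]–[8]. The closest result to ours is the *nonnegative quasi-inverse* condition of Tan, Chiang and Srikant [6]. It is a sufficient condition, and it can fail at arbitrarily weak coupling when $K$ is large (Remark 2). The third line is the NP-hardness theorem of Luo and Zhang [9], whose reduction uses large cross gains.

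Locating the boundary between the easy and hard cases raises three challenges.

- **Challenge due to Strong Interference:** At high SNR, the boundary lies where interference far exceeds noise. The optimum may switch pairs off and need not be close to the decoupled solution.
- **Challenge due to Undamped Updates:** All transmitters move at once and without a step size, so the usual ascent arguments are unavailable.
- **Challenge due to the Network Size:** The condition must hold for every $K$ and every topology, with no loss in the constant.

We show that the boundary is the curve $2L^2(S+2)=1$. Below it, the pricing algorithm converges to the global optimum (Theorem 1). Above it, approximation is NP-hard in the worst case (Theorem 2). These results concern the per-slot problem. We make no optimality claim for the underlying average cost problem, and we do not treat points on the curve itself.

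Several ingredients come from earlier work. The symmetry between powers and prices is the scalar case of *polite water-filling* [10]. Bracketing an order-reversing iteration between its extreme orbits is classical [11], as is the use of nested boxes for asynchronous iterations [12]. Reducing from independent set follows [9], and the coincidence of a uniqueness threshold with a hardness threshold recalls the hard-core model [13], [14]. The main new ingredient is a test function (Lemma 2) for which the Schur test gives the exact constant.

## II. System Model and Problem Formulation

We first state the per-slot problem and the algorithm, and then define the class of weakly coupled networks.

### A. Per-Slot NUM Problem

Fix a slot. Let $G_{kj}\ge0$ be the power gain from transmitter $j$ to receiver $k$, with $G_{kk}>0$. Pair $k$ has a weight $w_k\ge0$ and a power price $\gamma_k>0$. In [1], $w_k=\tau J_k'(Q_k)$, where $\tau$ is the epoch duration, $Q_k$ the backlog and $J_k$ the per-flow fluid value function. The weights are arbitrary until Section IV.

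**Problem 1 (Per-Slot NUM Problem).** With $N_k=1+\sum_{j\ne k}G_{kj}p_j$, maximize over $\mathbf p\in\mathbb R_+^K$

$$U(\mathbf p)=\sum_{k=1}^K\Big[w_k\log\Big(1+\frac{G_{kk}p_k}{N_k}\Big)-\gamma_kp_k\Big].$$

A maximizer exists because $U(\mathbf p)\to-\infty$ as $\|\mathbf p\|\to\infty$.

**Algorithm 1 (Distributed Pricing [1], [2]).** Start from any $\mathbf p(0)\ge0$ and repeat two steps.

- **Step 1 (Messages):** Each receiver announces
$$m_k(n)=\frac{w_k}{N_k(n)}-\frac{w_k}{N_k(n)+G_{kk}p_k(n)}.$$
- **Step 2 (Powers):** Each transmitter sets
$$p_k(n+1)=\Big(\frac{w_k}{\gamma_k+\sum_{j\ne k}G_{jk}m_j(n)}-\frac{N_k(n)}{G_{kk}}\Big)^+.$$

An *equilibrium* is a fixed point of this iteration. In an *asynchronous run*, the initial powers and messages are nonnegative, each is recomputed infinitely often from possibly outdated values, and each outdated value is eventually no longer used.

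Algorithm 3 of [1] also clips the power so that a slot cannot serve more than the backlog. We omit the clip. It is inactive when $Q_k\ge\tau'\log(w_kG_{kk}/\gamma_k)$, where $\tau'$ is the slot duration.

### B. Weakly Coupled Networks

Set $A_{kk}=B_{kk}=0$ and, for $j\ne k$,

$$A_{kj}=\frac{G_{kj}}{G_{jj}},\qquad B_{kj}=\frac{\gamma_jG_{jk}}{\gamma_kG_{jj}},\qquad \nu_k=\frac{\gamma_k}{G_{kk}},\qquad W_k=\frac{w_k}{\nu_k}.$$

These quantities satisfy

$$\nu_kA_{kj}=\nu_jB_{jk}.\tag{1}$$

In isolation, pair $k$ would choose the SNR $(W_k-1)^+$.

**Definition 1 (Weakly Coupled Class).** For $L\ge0$ and $S>0$, the class $\mathcal N(L,S)$ consists of all instances, of any size, in which every row sum of $A$ and of $B$ is at most $L$, and $W_k\le1+S$ for all $k$. The *critical coupling* is

$$L^*(S)=\frac1{\sqrt{2(S+2)}}.$$

With unit direct gains and equal prices, $L$ simply bounds the total cross gain into each receiver and out of each transmitter.

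## III. The Weak Coupling Threshold

We first bracket Algorithm 1 by an order-reversing map. We then show that every fixed point of this map is stable when $L<L^*$, and deduce global optimality. Finally, we prove the converse.

### A. Order-Reversing Structure

Let $x_k=G_{kk}p_k$, $u_k=m_k/\nu_k$ and $z=(x,u)$. Define $Ez=(Ax,Bu)$ and $(N,Y)=\mathbf 1+Ez$. Thus $Y_k$ is the total price seen by transmitter $k$, divided by $\gamma_k$. Algorithm 1 becomes

$$u_k=\frac{W_kx_k}{N_k(N_k+x_k)},\qquad x_k^{\rm new}=\Big(\frac{W_k}{Y_k}-N_k\Big)^+.\tag{2}$$

Define

$$R_k(N,Y)=\Big(\big(W_k/Y_k-N_k\big)^+,\ \big(W_k/N_k-Y_k\big)^+\Big),\qquad T(z)=R(\mathbf 1+Ez).$$

Inequalities, minima and absolute values of vectors are componentwise. The map $T$ reverses order and sends $\mathbb R_+^{2K}$ into $\mathcal Z=[0,S]^{2K}$. Let $z^0=0$ and $z^{n+1}=T(z^n)$, and let $I_n$ be the order interval with endpoints $z^{n-1}$ and $z^n$.

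**Lemma 1 (Bracketing).**

1. The equilibria are exactly the KKT points of Problem 1, and they correspond one-to-one to the fixed points of $T$.
2. We have $z^0\le z^2\le\cdots\le z^3\le z^1$, and each $I_n$ contains every fixed point.
3. The state of Algorithm 1 satisfies $z(n)\in I_n$ for $n\ge1$. The state of an asynchronous run eventually remains in each $I_n$.

*Proof:* See Appendix A. ∎

### B. Stability of All Fixed Points

Put

$$h=\sqrt{1+S/2},\qquad D=h-1/h,\qquad M=1+D.$$

Then $L^*=1/(2h)$, $S=2hD$ and $M=1+L^*S$. Moreover,

$$1+S-M^2=\frac{(h-1)^3(h+1)}{h^2}>0.\tag{3}$$

Our test functions are

$$\psi(N)=h-(h-1)\Big(\frac{M-N}{D}\Big)^2\ \text{ on }[1,M],\qquad \varphi(x)=2h\,\psi\Big(1+\frac{x}{2h}\Big)\ \text{ on }[0,S].$$

Both are increasing and concave. Their ranges are $[1,h]$ and $[2h,S+2]$, respectively.

**Lemma 2 (Per-Flow Inequality).** Let $N,Y\in[1,M]$ and $1\le t\le(1+S)/(NY)$. Then

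$$X_1=\varphi\big((t-1)Y\big)-\frac{tY}{N}\psi(N),\qquad X_2=\varphi\big((t-1)N\big)-\frac{tN}{Y}\psi(Y)$$

are positive, and $X_1X_2\ge\psi(N)\psi(Y)$.

*Proof:* See Appendix B. ∎

This scalar inequality controls networks of every size. Write $\|z\|^2=\sum_k\nu_k(x_k^2+u_k^2)$.

**Lemma 3 (Uniqueness and Sensitivity).** Consider an instance in $\mathcal N(L,S)$ with $L<L^*$. For every $\xi\in\mathbb R_+^{2K}$, the equation

$$z=R\big(\min\{\mathbf 1+Ez+\xi,\ M\mathbf 1\}\big)$$

has exactly one solution $z_\xi\in\mathcal Z$. Furthermore,

$$\|z_\xi-z_0\|\le\frac{S+2}{2(L^*-L)}\,\|\xi\|.$$

*Proof:* See Appendix C. ∎

### C. Global Optimality below the Threshold

**Theorem 1 (Global Optimality of Distributed Pricing).** Let $S>0$ and $L<L^*(S)$, and put $\Theta=(S+2)/(1-L/L^*)$. For every instance in $\mathcal N(L,S)$:

1. Problem 1 has exactly one KKT point $\mathbf p^*$, which is its global maximizer.
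2. Algorithm 1 converges to $\mathbf p^*$ from every initial point, as does every asynchronous run.
3. For the synchronous algorithm and all $n\ge1$,

$$\sum_k\nu_k\big(x_k(n)-x_k^*\big)^2\le2\Theta^4e^{-n/\Theta^2}\sum_k\nu_k,\tag{4}$$

$$U(\mathbf p^*)-U(\mathbf p(n))\le2\Theta^3e^{-n/(2\Theta^2)}\sum_k\nu_k.\tag{5}$$

*Proof:* See Appendix D. ∎

**Remark 1 (Complexity).** With unit direct gains and prices, an error of $\eta$ per pair requires $O(\Theta^2\log(\Theta/\eta))$ rounds, whatever $K$ is. One round is Lipschitz on $[0,S]^K$ in the maximum norm, with a constant depending only on $S$. Hence $O(n)$ bits of precision suffice for $n$ rounds. For fixed $(L,S)$, Problem 1 is therefore solved to accuracy $\eta$ in time polynomial in the input length and $\log(1/\eta)$. By part 1, any other method that converges to a KKT point is globally optimal as well.

**Remark 2 (Comparison with the Quasi-Inverse Condition).** For unit direct gains and total power $P$, the condition of [6] asks that $I-(I+A+\mathbf 1\mathbf 1^T/P)^{-1}$ be entrywise nonnegative. Take $K/2$ disjoint two-pair networks with cross gain $L\in(0,1)$. By the Sherman–Morrison formula, the diagonal entries are $-L^2/(1-L^2)+O(1/K)$, uniformly in $P$. The condition thus fails for large $K$, however small $L$ is. The hypothesis of Theorem 1 does not involve $K$.

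### D. Hardness above the Threshold

**Theorem 2 (Converse).** Fix $S>0$ and $L>L^*(S)$. The following statements hold even when $\mathcal N(L,S)$ is restricted to rational data, unit direct gains, unit prices, symmetric cross gains and weights in $[1,1+S]$.

1. There is a two-pair instance on which Algorithm 1 converges to a suboptimal equilibrium from a nonempty open set of initial points.
2. There is $\eta=\eta(L,S)>0$ such that computing $\max U$ within an additive error $\eta K$ is NP-hard, even when each pair interferes with at most four others.

*Proof:* See Appendix E. ∎

**Remark 3 (Interpretation of Theorems 1 and 2).** Unless $\mathrm P=\mathrm{NP}$, no centralized polynomial-time algorithm solves Problem 1 on a class $\mathcal N(L,S)$ above the curve. The simplest distributed iteration solves it on every class below the curve.

For large $S$, the interference-to-noise ratio on the curve can reach $L^*S\sim\sqrt{S/2}$. The threshold then reads $\mathrm{INR}^2\approx\mathrm{SNR}/2$. This has the same order as the condition of Geng et al. [15] for treating interference as noise to be optimal in generalized degrees of freedom.

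## IV. Application to Queue-Aware Power Control

We now take $w_k=\tau J_k'(Q_k)$, with real backlogs $Q_k\ge0$. Let $\beta_k$ be the delay weight, $\lambda_k$ the arrival rate and $\ell_{kk}$ the direct path gain, and put $a_k=\tau\ell_{kk}/\gamma_k$. By [1, Lemma 6], $y=J_k'(Q_k)$ satisfies

$$Q_k=\frac{\lambda_k\tau}{\beta_k}\Big[\Big(\frac1{a_k}+y\Big)E_1\Big(\frac1{a_ky}\Big)-\frac{\lambda_ky}{\tau}-ye^{-1/(a_ky)}+\frac{c_k^\infty}{\tau}\Big].$$

Here $E_1$ is the exponential integral, $c_k^\infty$ is a constant, and $y\ge J_k'(0)$, where $\tau E_1\big(1/(a_kJ_k'(0))\big)=\lambda_k$. The bracket has derivative $E_1(1/(a_ky))-\lambda_k/\tau$, so $w_k$ is continuous and strictly increasing in $Q_k$. Since $E_1(1/y)\sim\log y$,

$$Q_k\sim\frac{\lambda_k}{\beta_k}w_k\log w_k,\qquad w_k\sim\frac{\beta_kQ_k}{\lambda_k\log Q_k}\qquad(Q_k\to\infty).\tag{6}$$

**Corollary 1 (Critical Backlog).** Suppose all pairs share $\beta,\lambda,\gamma$ and $J$, and the load is light enough that $\tau J'(0)\le\gamma$. Consider slots with unit direct gains whose cross gains have row and column sums at most $L\in(0,1/2)$. Define $Q^*(L)$ by

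$$\tau J'(Q^*)=\gamma\Big(\frac1{2L^2}-1\Big).$$

If every $Q_k<Q^*(L)$, Algorithm 1 converges to the global optimum. For every $\bar Q>Q^*(L)$, both conclusions of Theorem 2 hold with weights generated by backlogs at most $\bar Q$. Moreover,

$$Q^*(L)\sim\frac{\lambda\gamma}{\beta}\,\frac{\log(1/L)}{L^2}\qquad(L\to0).$$

*Proof:* The condition $L<L^*(S)$ is equivalent to $1+S<1/(2L^2)-1$, so Theorem 1 gives the first claim. For the second, take $1+S=\tau J'(\bar Q)/\gamma$ in Theorem 2 and multiply all weights and prices by $\gamma$. Every weight in $[\gamma,\gamma(1+S)]$ is generated by a backlog in $[0,\bar Q]$. The asymptotic formula follows from (6). ∎

The perturbative regime $LS\ll1$ extends only to backlogs of order $L^{-1}\log(1/L)$. The algorithm remains optimal for backlogs larger by a factor of order $1/L$. The same critical scale appears for typical channel realizations.

**Corollary 2 (Rayleigh Fading).** Fix $K\ge2$ and positive constants $\ell_{kj}$ and $b_k$. Let $G_{kk}=\ell_{kk}|H_{kk}|^2$ and $G_{kj}=\epsilon\ell_{kj}|H_{kj}|^2$ for $j\ne k$, with $H_{kj}\sim\mathcal{CN}(0,1)$. Let $Q_k=b_kq$, where $q\to\infty$ and $\epsilon\to0$. For almost every $\mathbf H$:

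1. If $\epsilon^2q/\log q\to0$, then eventually the equilibrium is unique and Algorithm 1 converges to the global optimum.
2. If $\epsilon^2q/\log q\to\infty$, then eventually there are at least $K$ equilibria.

*Proof:* Fix $\mathbf H$ with no zero entry. All off-diagonal entries of $A$ and $B$ are of exact order $\epsilon$. By (6), all $W_k$ are of exact order $q/\log q$. Part 1 follows from Theorem 1.

For part 2, fix $k$, set $x_k=u_k=W_k-1$ and switch off all other pairs. For $j\ne k$, eventually $N_jY_j\ge A_{jk}B_{jk}(W_k-1)^2>W_j$. This state is then a fixed point of $T$. ∎

## V. Summary

We have located the worst-case boundary of the weakly coupled regime for per-slot sum rate maximization with linear power prices. Below the curve $2L^2(S+2)=1$, the stationary point is unique and undamped pricing finds it at a rate independent of the network size. Above the curve, pricing can fail and approximation is NP-hard. With per-flow fluid weights, this gives an explicit backlog up to which message passing solves each slot's problem optimally.

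## Appendix A: Proof of Lemma 1

With $u$ given by (2), differentiation yields

$$\frac{\partial U}{\partial x_k}=\nu_k\Big(\frac{W_k}{N_k+x_k}-Y_k\Big).\tag{7}$$

The KKT conditions are therefore $x_k=(W_k/Y_k-N_k)^+$, which are the equilibrium equations.

Let $\chi_k(x,N)=W_kx/(N(N+x))$. This function is nondecreasing in $x$ and nonincreasing in $N$, and

$$\chi_k\big((W_k/Y-N)^+,N\big)=(W_k/N-Y)^+.\tag{8}$$

Hence the two equations in (2) hold with $x^{\rm new}=x$ if and only if $z=T(z)$. This proves part 1.

We have $z^0\le z^2\le z^1$, and every fixed point lies in $[z^0,z^1]$. Applying the order-reversing map $T$ repeatedly gives part 2.

For part 3, $N,Y\ge1$ gives $x_k(1)\le(W_k-1)^+$. Then (8) gives $u_k(1)\le(W_k-1)^+$, so $z(1)\in I_1$.

Suppose $z(n)\in I_n=[z^-,z^+]$, and put $(N^\pm,Y^\pm)=\mathbf 1+Ez^\pm$. Then

$$(W_k/Y_k^+-N_k^+)^+\le x_k(n+1)\le(W_k/Y_k^--N_k^-)^+.$$

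These are the power bounds of $I_{n+1}$. Since $I_{n+1}\subseteq I_n$, we still have $N^-\le N(n+1)\le N^+$. Monotonicity of $\chi_k$ and (8) now give the message bounds of $I_{n+1}$.

The same two steps apply to an asynchronous run, each after the older values have ceased to be used. ∎

## Appendix B: Proof of Lemma 2

Write $\mu=h-1$ and $\bar W=1+S=2h^2-1$. The arguments of $\varphi$ lie in $[0,S]$, and $X_1,X_2$ are concave in $t$. The geometric mean of positive concave functions is concave. It therefore suffices to prove the lemma at the two endpoints of the range of $t$.

*1) The endpoint $t=1$.* Since $\mu M^2-hD^2=\mu(h^3-h+1)/h^2>0$, we have

$$\psi(N)\le h-\frac{h(M-N)^2}{M^2}=\frac{hN(2M-N)}{M^2}.$$

Put $r_1=Y\psi(N)/N$ and $r_2=N\psi(Y)/Y$. It follows that

$$r_1+r_2\le2h\Big(1-\frac{(M-N)(M-Y)}{M^2}\Big)\le2h.$$

Thus $X_1=2h-r_1\ge r_2>0$ and $X_2=2h-r_2\ge r_1>0$. Finally, $r_1r_2=\psi(N)\psi(Y)$.

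*2) The endpoint $t=\bar W/(NY)$.* Write $N=1+Da$ and $Y=1+Db$ with $a,b\in[0,1]$, so that $\psi(N)=1+\mu a(2-a)$. Direct substitution gives

$$\varphi\big((t-1)Y\big)=\bar W+1-\frac{\mu}{2h}\Big(\frac{\bar Wa}{N}+b\Big)^2,$$

$$N^2-\psi(N)-\frac{\mu\bar Wa^2}{2h}=\mu a\Big[\frac Nh+\frac{2+(2h-1)a}{2h}\Big].$$

Since $tY/N=\bar W/N^2$, these identities imply

$$X_1=1+\mu\Big[a\Gamma+\frac{\bar W}{hN}a(1-b)-\frac{b^2}{2h}\Big],\qquad \Gamma=\frac{\bar W}{N^2}\cdot\frac{2+(2h-1)a}{2h}.\tag{9}$$

By (3) and $M\ge h$, we have $\bar W/(hN)\ge1$. Also, $D\ge\mu$ gives

$$\frac DN\ge\frac{\mu}{1+\mu a}\ge\frac{2\mu}{2+(2h-1)a}.$$

Consequently,

$$\frac{\bar W}{N^2}\ge\Big(1+\frac{D(1-a)}N\Big)^2\ge1+\frac{4\mu(1-a)}{2+(2h-1)a},$$

and so $\Gamma\ge1+a/(2h)+\mu(1-a)/h$.

By symmetry, assume $d=a-b\ge0$, and put $\sigma=(a+b)/(2h)$. Inserting these bounds into (9), and into its counterpart for $X_2$, gives

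$$X_1\ge P_1,\qquad X_2\ge P_2+\frac{\mu^2}{h}b(1-b),\tag{10}$$

where

$$P_1=\psi(N)+\mu d(a+\sigma)\ge1,$$

$$P_2=\psi(Y)-\mu d(b+\sigma)=1+\mu\Big[b(2-a)+\frac{b^2-a^2}{2h}\Big]\ge1-\frac{\mu}{2h}>0.$$

Using $a\psi(Y)-b\psi(N)=d(1+\mu ab)$ and $\psi(N)-\psi(Y)=\mu d(2-a-b)$, we obtain

$$P_1P_2-\psi(N)\psi(Y)=\mu d^2\big[1-\mu(2\sigma+\sigma^2)\big].$$

Now $2\sigma+\sigma^2\le(1+b)/h+1/h^2$, and $\mu(1/h+1/h^2)<1$. The bracket is therefore at least $-\mu b/h$. Since $d^2\le1-b$,

$$P_1P_2\ge\psi(N)\psi(Y)-\frac{\mu^2}{h}b(1-b).$$

Together with (10) and $P_1\ge1$, this proves $X_1X_2\ge\psi(N)\psi(Y)$. ∎

## Appendix C: Proof of Lemma 3

For $\omega\in[0,1]$ and $\xi\ge0$, let $T_{\omega,\xi}:\mathcal Z\to\mathcal Z$ be the map in the lemma with each $W_k$ replaced by $\omega W_k$. It is jointly continuous in $(z,\omega,\xi)$. Put $\theta=1-2(L^*-L)\in(0,1)$.

*1) A norm at each fixed point.* Let $z=(x,u)$ be a fixed point of $T_{\omega,\xi}$. In this appendix, $(N,Y)$ denotes $\min\{\mathbf 1+Ez+\xi,M\mathbf 1\}$. Since $1+LS\le M$,

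$$\mathbf 1+Ax\le N\le M\mathbf 1,\qquad \mathbf 1+Bu\le Y\le M\mathbf 1.$$

Let $t_k=\max\{1,\omega W_k/(N_kY_k)\}$. Then $x_k=(t_k-1)N_k$ and $u_k=(t_k-1)Y_k$. By (3), $t_k\le(1+S)/(N_kY_k)$. Define

$$\Lambda_k=\begin{pmatrix}1&t_kN_k/Y_k\\ t_kY_k/N_k&1\end{pmatrix},\qquad g_k=\frac{\varphi(x_k)}{\psi(Y_k)},\qquad c_k=\frac{\varphi(u_k)}{\psi(N_k)}.$$

Let $\Lambda$ act as $\Lambda_k$ on the two coordinates of pair $k$. Introduce the norms

$$\|(a,a')\|_*^2=\sum_k\nu_k\Big(\frac{a_k^2}{g_k}+\frac{a_k'^2}{c_k}\Big),\qquad \|(b,b')\|_\dagger^2=\sum_k\nu_k\big(c_kb_k^2+g_kb_k'^2\big).$$

We claim that, for all $\zeta\in\mathbb R^{2K}$,

$$\|\Lambda\zeta\|_*\le\|\zeta\|_\dagger,\qquad \|E\zeta\|_\dagger\le\theta\|\zeta\|_*.\tag{11}$$

For the first inequality, drop the index $k$ and put $\alpha=g-tN/Y$. Lemma 2 states that $\alpha>0$ and $c\ge tY/N+1/\alpha$. By the Cauchy–Schwarz inequality,

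$$\frac{(b+\frac{tN}{Y}b')^2}{g}\le\frac{b^2}{\alpha}+\frac{tN}{Y}b'^2,\qquad \frac{(\frac{tY}{N}b+b')^2}{c}\le\frac{tY}{N}b^2+\alpha b'^2.$$

The right sides sum to at most $cb^2+gb'^2$, as required.

For the second inequality, let $\rho_k\le L$ be the $k$-th row sum of $A$. Jensen's inequality gives

$$\sum_jA_{kj}\varphi(x_j)+(L^*-\rho_k)\varphi(0)\le L^*\varphi\big((Ax)_k/L^*\big)=\psi\big(1+(Ax)_k\big)\le\psi(N_k).$$

Now $\varphi(0)=2h\ge2\psi(N_k)$, and the same argument applies to $B$. Hence

$$\sum_jA_{kj}\varphi(x_j)\le\theta\psi(N_k),\qquad \sum_jB_{kj}\varphi(u_j)\le\theta\psi(Y_k).$$

Cauchy–Schwarz and (1) then yield

$$\begin{aligned}\sum_k\nu_kc_k(Aa)_k^2&\le\theta\sum_{k,j}\nu_k\varphi(u_k)A_{kj}\frac{a_j^2}{\varphi(x_j)}\\&=\theta\sum_j\frac{\nu_ja_j^2}{\varphi(x_j)}\sum_kB_{jk}\varphi(u_k)\le\theta^2\sum_j\frac{\nu_ja_j^2}{g_j}.\end{aligned}$$

Symmetrically, $\sum_k\nu_kg_k(Ba')_k^2\le\theta^2\sum_j\nu_ja_j'^2/c_j$. This proves (11).

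*2) Counting fixed points.* Choose $\eta>0$ with $(1+\eta)\theta<1$. Positive parts and truncations are 1-Lipschitz. Also, $\omega W_k/Y_k^2\le t_kN_k/Y_k$ and $\omega W_k/N_k^2\le t_kY_k/N_k$. Hence, for all primed and double-primed variables sufficiently close to $(z,\omega,\xi)$,

$$|T_{\omega',\xi'}(z')-T_{\omega',\xi''}(z'')|\le(1+\eta)\Lambda\big(E|z'-z''|+|\xi'-\xi''|\big).\tag{12}$$

By (11), $T_{\omega',\xi'}$ is a uniform contraction on any sufficiently small closed $\|\cdot\|_*$-ball about $z$ in $\mathcal Z$. When $(\omega',\xi')$ is close enough to $(\omega,\xi)$, it maps this ball into itself and so has exactly one fixed point there.

In particular, the fixed points of $T_{\omega,\xi}$ are isolated, and by compactness they are finite in number. Surround them by disjoint balls as above. By compactness again, maps with nearby parameters have no fixed point outside these balls.

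The number of fixed points is thus locally constant on the connected set $[0,1]\times\mathbb R_+^{2K}$. It equals one at $\omega=0$, where the map is zero, so it equals one everywhere. The unique fixed point depends continuously on the parameters, because its graph is closed and $\mathcal Z$ is compact.

*3) Sensitivity.* Take $\omega=1$. For $\xi'$ near $\xi$, (11) and (12) give

$$\big(1-(1+\eta)\theta\big)\|z_{\xi'}-z_\xi\|_*\le(1+\eta)\|\xi'-\xi\|_\dagger.$$

Since $g_k,c_k\le S+2$, we have $\|\cdot\|\le\sqrt{S+2}\,\|\cdot\|_*$ and $\|\cdot\|_\dagger\le\sqrt{S+2}\,\|\cdot\|$. Letting $\eta\to0$, we obtain

$$\limsup_{\xi'\to\xi}\frac{\|z_{\xi'}-z_\xi\|}{\|\xi'-\xi\|}\le\frac{S+2}{1-\theta}.$$

This holds at every point of the convex set $\mathbb R_+^{2K}$. The map $\xi\mapsto z_\xi$ is therefore Lipschitz with that constant. ∎

## Appendix D: Proof of Theorem 1

For $\xi=0$, the truncation in Lemma 3 is inactive on $\mathcal Z$. Thus $T$ has exactly one fixed point $z^*$. By Lemma 1, there is exactly one KKT point. A global maximizer exists and is a KKT point, which proves part 1.

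Next, form a *doubled network* with two copies of each pair, in which each copy of the network interferes only with the other copy. Its coupling matrices are

$$\begin{pmatrix}0&A\\A&0\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&B\\B&0\end{pmatrix}.$$

It belongs to $\mathcal N(L,S)$, so its only unperturbed fixed point is $(z^*,z^*)$.

For $i\ge1$, let $\Delta_i=z^{2i-1}-z^{2i+1}\ge0$. Then

$$z^{2i}=R(\mathbf 1+Ez^{2i+1}+E\Delta_i),\qquad z^{2i+1}=R(\mathbf 1+Ez^{2i}),$$

and both arguments of $R$ are at most $M\mathbf 1$. Therefore $(z^{2i},z^{2i+1})$ is the fixed point of the doubled network with perturbation $\xi=(E\Delta_i,0)$.

By (1) and Cauchy–Schwarz, $\|E\Delta_i\|\le L\|\Delta_i\|\le L^*\|\Delta_i\|$. With $C=\Theta/2>1$, Lemma 3 gives

$$\|z^{2i}-z^*\|^2+\|z^{2i+1}-z^*\|^2\le C^2\|\Delta_i\|^2.\tag{13}$$

Let $d_i=\|z^{2i+1}-z^*\|$. The vector $z^{2i-1}-z^*$ is the sum of the nonnegative vectors $z^{2i+1}-z^*$ and $\Delta_i$. Hence

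$$d_{i-1}^2\ge d_i^2+\|\Delta_i\|^2\ge(1+C^{-2})\,d_i^2.$$

Also, $d_0^2\le2S^2\sum_k\nu_k$. By (13), every $z\in I_{2i+1}$ satisfies

$$\|z-z^*\|^2\le C^2d_{i-1}^2\le2S^2C^2(1+C^{-2})^{-(i-1)}\sum_k\nu_k.\tag{14}$$

The intervals $I_n$ therefore shrink to $z^*$, and part 2 follows from Lemma 1.

For $n\ge3$, apply (14) with $i=\lfloor(n-1)/2\rfloor$, so that $i-1\ge n/2-2$. Since $(1+C^{-2})^2\le4$ and $\log(1+C^{-2})\ge1/(2C^2)$, the right side is at most $2S^2\Theta^2e^{-n/\Theta^2}\sum_k\nu_k$. This gives (4), because $S\le\Theta$. For $n=1,2$, (4) follows from $|x_k(n)-x_k^*|\le S$ and $\Theta>2$.

Finally, on $[0,S]^K$ the derivative (7) is at most $(S+2)\nu_k\le\Theta\nu_k$ in absolute value. Cauchy–Schwarz and (4) give (5). ∎

## Appendix E: Proof of Theorem 2

*1) A two-pair network.* By (3), we can choose a rational $f\in(L^*,L)$ with $(1+fS)^2<1+S$. Then choose a rational $s\in(0,S)$ with $2f^2(s+2)>1$. For $0\le\omega\le\bar\omega:=(1+fs)^2$, consider

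$$\Phi_\omega(p_1,p_2)=(1+s)\log\Big(1+\frac{p_1}{1+fp_2}\Big)+\omega\log\Big(1+\frac{p_2}{1+fp_1}\Big)-p_1-p_2.$$

By (7), maximizers have all powers in $[0,S]$, both here and in the larger network below. On the line $p_2=0$, the unique maximizer is $\mathbf o=(s,0)$. Write $\Phi^\circ$ for its value, and set

$$\Delta(\omega)=\max\Phi_\omega-\Phi^\circ.$$

This function is continuous and nondecreasing, and it vanishes for $\omega\le1$.

At $\mathbf o$, we have $\partial_1\Phi_\omega=0$ and $\partial_2\Phi_\omega=(\omega-\bar\omega)/(1+fs)$. With $v=1+s$,

$$-\nabla^2\Phi_{\bar\omega}(\mathbf o)=\begin{pmatrix}1/v&f(1+1/v)\\ f(1+1/v)&1+f^2/v-vf^2\end{pmatrix}.$$

Its determinant is $\big(1-2f^2(s+2)\big)/v<0$. So $\Phi_{\bar\omega}$ has zero gradient and a direction of positive curvature at $\mathbf o$. After a change of sign if necessary, this direction points into $p_2>0$. Hence $\Delta(\bar\omega)>0$, and the largest zero $\omega_0$ of $\Delta$ lies in $[1,\bar\omega)$.

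Fix $\omega_1\in(\omega_0,\bar\omega)$. We claim that there is $c\in(0,S)$ such that

$$\Phi_\omega(p_1,p_2)\le\Phi^\circ\quad\text{whenever }\ \omega\le\omega_1,\ p_1\le S,\ p_2\le c.\tag{15}$$

It suffices to treat $\omega=\omega_1$. Near $\mathbf o$, the claim follows from $\partial_2\Phi_{\omega_1}<0$. For $p_1$ outside a neighborhood of $s$, the value $\Phi_{\omega_1}(p_1,0)$ is below $\Phi^\circ$ by a fixed margin. There the claim follows from $\Phi_{\omega_1}(p_1,p_2)\le\Phi_{\omega_1}(p_1,0)+\omega_1p_2$.

Choose a rational $\kappa>0$ with $f+3\kappa\le L$, and let

$$\delta=\min_{1\le N\le1+fS,\ c\le p\le S}\Big[\log\Big(1+\frac pN\Big)-\log\Big(1+\frac p{N+\kappa c}\Big)\Big]>0.$$

By continuity, there is a rational $\omega\in(\omega_0,\omega_1)$ with $0<\Delta(\omega)<\delta$. Fix it and write $\Delta=\Delta(\omega)$. All these constants depend only on $L$ and $S$.

*2) Proof of part 1.* At $\mathbf o$, we have $N_2Y_2=\bar\omega>\omega$. From any initial point close enough to $\mathbf o$, one round gives $p_2=0$ with $p_1$ close to $s$. The next round gives $\mathbf o$ exactly, and the algorithm stays there. This equilibrium is suboptimal by $\Delta$.

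*3) Proof of part 2.* Let $\mathcal G$ be a graph with $n$ vertices and maximum degree at most three, and let $\alpha(\mathcal G)$ be its independence number. Place a copy of the two-pair network at each vertex. For each edge, couple the second pairs of the two copies with cross gain $\kappa$ in both directions. The resulting instance has $K=2n$ and satisfies all the stated restrictions. We claim that

$$\max U=n\Phi^\circ+\Delta\,\alpha(\mathcal G).\tag{16}$$

For the lower bound, use a maximizer of $\Phi_\omega$ on a maximum independent set, and use $\mathbf o$ elsewhere. No active pair then receives interference from another copy.

For the upper bound, take a maximizer of $U$. Let $U_i$ be the contribution of copy $i$, and $\mathbf p^i$ its powers. Outside interference only lowers rates, so

$$U_i\le\Phi_\omega(\mathbf p^i)\le\Phi^\circ+\Delta.$$

Let $\mathcal I=\{i:U_i>\Phi^\circ\}$. By (15), $p_2^i>c$ for every $i\in\mathcal I$. If two members of $\mathcal I$ were adjacent, each would receive outside interference of at least $\kappa c$. Since $\omega\ge1$, each would then have $U_i\le\Phi^\circ+\Delta-\delta<\Phi^\circ$, a contradiction. Thus $\mathcal I$ is independent, which proves (16).

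There is a constant $\eta_0>0$ such that approximating $\alpha(\mathcal G)$ within a factor $1+\eta_0$ is NP-hard on graphs of maximum degree three [16]. These graphs have $\alpha(\mathcal G)\ge n/4$. By (16), an estimate of $\max U$ with error $\eta K$ gives $\alpha(\mathcal G)$ with relative error at most $8\eta/\Delta$. Replacing $\Phi^\circ$ and $\Delta$ by fixed rational approximations adds an arbitrarily small relative error. Taking $\eta$ small enough completes the proof. ∎
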